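# Sample Splitting in Learning with Uncertainty Sets: a Counterexample and the $\sqrt m$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanamori, Takeda and Suzuki learn a kernel classifier from two uncertainty sets and then choose its bias term by minimizing the error rate on a second sample. They introduce the second sample to simplify their consistency proof, and omit it in their experiments. We show that it cannot be removed from their theorem, however slowly the norm bound grows. For a fixed universal kernel and a fixed distribution, the classifier built from one sample has, infinitely often, zero training error and nearly the largest possible test error. We then locate the threshold for this failure. With $m$ observations and noisy labels, one sample suffices when the fit has $o(\sqrt m)$ degrees of freedom, and no order larger than $\sqrt m$ suffices. No margin or density condition is needed. For the truncated quadratic loss we obtain a necessary and sufficient condition on the regularization.

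## 1 Introduction

A decision function $f(x)+b$ is often estimated in two steps. A convex problem gives $f$, and the bias $b$ is then tuned for the error rate. Kanamori, Takeda and Suzuki [7] use this scheme for learning with uncertainty sets, where the geometric problem determines only $f$. They prove Bayes risk consistency for every universal kernel when the two steps use independent samples and the norm bound $\lambda_m$ grows slowly.

The split appears in [7] as a convenience for the analysis. Since $b$ is a single number and $f$ can be regularized as strongly as one likes, it is natural to expect that the split can be removed. This paper determines how far that is true.

- **The split is necessary** (Theorem 1). For every $\lambda_m\to\infty$ there is an example, with Bayes risk $\mathcal E^*$ as small as we please, in which the upper limit of the test error is almost surely $1-\mathcal E^*$.
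- **The threshold is $\sqrt m$ degrees of freedom** (Theorem 2, Corollary 1). Below it, the training error is consistent uniformly in $b$. With the split, $o(m)$ degrees of freedom suffice.
- **The regularization needed can be found exactly** (Theorem 3). For the truncated quadratic loss, an added penalty $\gamma_m\|f\|^2$ makes the split unnecessary for all universal kernels if and only if $\liminf\gamma_m\sqrt m>0$.

Training scores are known to be biased in practice [11]. The consistency results for tuned thresholds in [8, 10] use a second sample and continuity conditions on the law of the class probability. Stability bounds for kernel machines [2] control margin losses, which say little when many scores lie near the threshold. Devroye and Wagner [5] treat the 0-1 loss directly, for rules whose score is an explicit sum. The closest result we know is by Chen, Syrgkanis and Austern [4], who remove splitting from moment problems under $o(m^{-1/2})$ stability and continuity of the moment function. For a threshold indicator, stability of the score does not by itself give these properties. Our main step is to prove that the fitted scores cannot cluster at scales below $m^{-1/2}$.

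Two ideas are borrowed. A narrow spike in a kernel acts only on the training points, as in Haas et al. [6]. Lower bounds on fluctuations follow from couplings of laws that are close in total variation, as in Chatterjee [3].

Section 2 describes the algorithm. Section 3 gives the counterexample, Section 4 gives the positive results, and Section 5 concludes. The longer proofs are in the Appendix.

We write $z=(x,y)$, $Pg=\int g\,dP$, and $[\![\cdot]\!]$ for the indicator. Unmarked norms of functions are RKHS norms. Positive constants $c,C$ do not depend on $m$ and may change between occurrences.

## 2 Preliminaries

### 2.1 Learning algorithm

Let $T=(z_1,\dots,z_m)$ be i.i.d. from $P$ on $\mathcal X\times\{\pm1\}$. Let $\mathcal H$ be the RKHS of a kernel $k$. A decision function predicts $+1$ exactly where it is positive. Its test and training error rates are denoted by $\mathcal E$ and $\widehat{\mathcal E}_T$.

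Throughout, $1\le\lambda_m\to\infty$ and $0\le\gamma_m\to0$. For $\theta=(f,b,\rho)\in\mathcal H\times\mathbb R^2$ put
$$A_\theta(z)=\rho-y(f(x)+b),\qquad L_\theta(z)=\gamma_m\|f\|^2-2\rho+\ell(A_\theta(z)).$$
Let $\hat\theta=(\hat f,\hat b,\hat\rho)$ solve
$$\min_\theta\ \frac1m\sum_{i=1}^mL_\theta(z_i)\quad\text{subject to }\|f\|\le\lambda_m.\tag{1}$$
For $\gamma_m=0$, this is the primal form of the uncertainty set problem analyzed in [7]. Under the assumptions below, a solution exists when both labels occur, because the objective is coercive in $(b,\rho)$. Ties are broken by any measurable rule that ignores the order of the sample.

Put $a_i=\ell'(A_{\hat\theta}(z_i))$ and $w=m^{-1}\sum_ia_iy_ik(\cdot,x_i)$. The optimality conditions are
$$\sum_{y_i=+1}a_i=\sum_{y_i=-1}a_i=m,\qquad w=\hat\gamma\hat f,\qquad\hat\gamma=\max\{2\gamma_m,\|w\|/\lambda_m\}.\tag{2}$$
The vector $w$ is the difference of the points selected from the two uncertainty sets. When $\gamma_m=0$ and $w\ne0$, (2) gives the formula $\hat f=\lambda_mw/\|w\|$ of [7]. Comparison with $\theta=0$ shows that $\hat\rho\ge-\ell(0)/2$.

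The final classifier is $\hat f+\tilde b$. In the *split estimator*, $\tilde b$ minimizes the error rate on an independent sample whose size tends to infinity. In the *one-sample estimator*, $\tilde b$ minimizes $\widehat{\mathcal E}_T(\hat f+b)$. Consistency means that $\mathcal E(\hat f+\tilde b)\to\mathcal E^*$ in probability.

### 2.2 Definitions and assumptions

Let $\ell^*$ be the conjugate of $\ell$. Define the Fenchel–Young gap and the Bregman divergence by
$$G(s,a)=\ell(s)+\ell^*(a)-as,\qquad \mathrm{Br}(s',s)=G(s',\ell'(s)).$$
The following assumptions hold throughout.

**Assumption 1 (universal kernel).** $\mathcal X$ is a compact metric space, $k$ is continuous, $k(x,x)\le1$, and $\mathcal H$ is dense in $C(\mathcal X)$.

**Assumption 2 (noisy labels).** $\eta(x)=P(y=+1\mid x)$ lies in $(0,1)$ almost surely.

**Assumption 3 (regular loss).**

1. $\ell\ge0$ is convex, non-decreasing and $C^1$, and $\ell'(s)\to\infty$ as $s\to\infty$.
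2. On $I=\{s:\ell'(s)>0\}$, $\ell$ is $C^2$ and $\ell''>0$.
3. $G(s+d,(1+e)\ell'(s))\le C(1+\ell(s))(d^2+e^2)$ for all $s$ and all $|d|,|e|\le1/2$.

**Example 1.** The two main losses of [7] are regular. For the truncated quadratic loss $(1+s)_+^2$, the gap in condition 3 is at most $(d-e(1+s)_+)^2$. For $\exp(s)$, it equals $\exp(s)G(d,1+e)$, and $G(d,1+e)=O(d^2+e^2)$.

We measure the size of a kernel by its widths,
$$d_n=\inf_{\dim V\le n}\ \sup_{x\in\mathcal X}\ \mathrm{dist}(k(\cdot,x),V),$$
where $V$ ranges over subspaces of $\mathcal H$. Compactness gives $d_n\to0$.

A non-increasing sequence $\delta_n\in(0,1]$ is *slow* if $\delta_{n^2}\ge c\delta_n$. Negative powers of $\log(n+2)$ are slow. So is $\delta_n\equiv1$, for which every kernel satisfies $d_n=o(\delta_n)$.

## 3 Inconsistency without Sample Splitting

We first solve (1) for data lying in $N$ heavy cells and one light cell, when the kernel has a small spike on its diagonal. The proof is in Appendix A.

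**Lemma 1.** Fix $\eta\in(1/2,1)$ and positive $q_1,\dots,q_N$ with sum one. Let $m\to\infty$ along a subsequence and let $0<t=t(m)\to0$. Suppose that
$$\tau=\min\Big\{\frac{t}{2m\gamma_m},\ \lambda_m\sqrt{\eta(1-\eta)t/m}\Big\}$$
satisfies $\tau\to0$ and $m\tau^2\to\infty$, where $t/0=\infty$. Consider samples with cell assignments $r(i)\in\{0,\dots,N\}$. Let $n_r$ be the size of cell $r$ and $\eta_r$ its fraction of positive labels. Assume:

1. $k(x_i,x_l)=K_{r(i)r(l)}+t[\![i=l]\!]$, where the eigenvalues of $K$ lie in $[c,C]$;
2. $n_r/m\to q_r$ and $\eta_r-\eta=o(\tau)$ for $r\ge1$;
3. $n_0\tau^2\to1$ and $\eta_0-\eta=O(\tau)$.

Call $x$ *fresh in cell $r$* if $k(x,x_i)=K_{r,r(i)}$ for all $i$. Put $a_+=1/\eta$ and $a_-=1/(1-\eta)$. Then $\hat f+\hat b$ has a common value $u_r$ at the fresh points of cell $r$. At the training points of that cell with label $y$, it equals $u_r+y(a_y+o(1))\tau$. Moreover,
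$$u_r-u_1=\chi\,(\eta_r-\eta)+o(\tau),$$
where $\chi>0$ depends only on $\ell$ and $\eta$.

Suppose that the light cell has a small excess of positive labels, namely
$$\chi(\eta_0-\eta)/\tau\in[a_-+a_+/3,\ a_-+2a_+/3].\tag{3}$$
Lemma 1 then gives the following scores.

| Points | $(\hat f+\hat b-u_1)/\tau$, up to $o(1)$ |
|---|---|
| negative training points, heavy cells | $-a_-$ |
| fresh points, heavy cells | $0$ |
| negative training points, light cell | in $[a_+/3,\,2a_+/3]$ |
| all positive training points | at least $a_+$ |

A threshold can separate the training labels perfectly. Every threshold that does so assigns the minority label to all fresh points of the heavy cells. Appendix B places infinitely many such configurations in one kernel and one distribution, which gives the main result of this section.

**Theorem 1.** Let $\eta\in(1/2,1)$, let $\delta_n$ be slow, and suppose that
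$$\liminf_{m\to\infty}\ \frac{\lambda_m^{-2}+\gamma_m\sqrt m}{\delta_m^2}=0.\tag{4}$$
Then there are a compact subset $\mathcal X$ of a Hilbert space, a distribution $P$, and sample sizes $m_j\to\infty$ with these properties.

1. The Gaussian kernel $\exp(-\|x-x'\|^2)$ is universal on $\mathcal X$, and $d_n=o(\delta_n)$.
2. The label is independent of the input and $P(y=+1)=\eta$. Thus $\mathcal E^*=1-\eta$.
3. With probability bounded away from zero, every training error minimizer $\tilde b$ at sample size $m_j$ satisfies
$$\widehat{\mathcal E}_T(\hat f+\tilde b)=0,\qquad\mathcal E(\hat f+\tilde b)\ge1-\mathcal E^*-1/j.$$

Almost surely, the event in item 3 occurs for infinitely many $j$.

For the algorithm of [7], take $\gamma_m=0$ and $\delta_n\equiv1$. Then (4) holds for **every** $\lambda_m\to\infty$. No classifier has error above $1-\mathcal E^*$, so the failure is as large as possible.

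## 4 Statistical Properties of the One-Sample Estimator

### 4.1 Degrees of freedom

Suppose each label has at least half its expected frequency, which happens with probability tending to one. By (2), each class then contains a point with $a_i\le C$, so $\hat\rho\pm\hat b\le\lambda_m+C$. Since $\hat\rho\ge-\ell(0)/2$, we get $|\hat b|,|\hat\rho|\le C_0\lambda_m/2$. Here $C_0$ depends only on $\ell$ and $P(y=+1)$. Define
$$\Theta_m=\{\theta:\|f\|\le\lambda_m,\ |b|,|\rho|\le C_0\lambda_m\},$$
$$R_m=(1+2C_0)\lambda_m,\qquad B_m=1+\gamma_m\lambda_m^2+\ell(R_m)+R_m\ell'(R_m).$$
In this section we assume $B_m=O(m)$. For the truncated quadratic loss, $B_m\asymp\lambda_m^2$.

For a finite sample $S$, let $\theta(S)$ minimize $\sum_{z\in S}L_\theta(z)$ over $\Theta_m$. We select it symmetrically, with $\theta(T)=\hat\theta$ whenever $\hat\theta\in\Theta_m$.

**Definition 1 (degrees of freedom).** Put $g_i(S)=L_{\theta(S\setminus z_i)}(z_i)-L_{\theta(S)}(z_i)$ and
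$$\mathrm{df}_m=\sup\ \mathbb E_{S\sim Q^n}\sum_{i=1}^ng_i(S).$$
The supremum is over $m/2\le n\le2m$ and distributions $Q$ with $1/2\le dQ/dP\le2$.

This is the usual optimism of the total training loss relative to the leave-one-out loss, taken uniformly near $P$. It involves only the convex loss.

### 4.2 Convergence to the Bayes risk

Write $\theta_n=\theta(z_1,\dots,z_n)$ and $\theta_n'=\theta(z_2,\dots,z_n)$. The next two lemmas are proved in Appendix C.

**Lemma 2.** Suppose $\mathrm{df}_m=o(m)$. There is a function $A^*$ with values in $I$ such that, for $m\le n\le m+3$:

1. $A_{\theta_n}(z_1)$ and $A_{\theta'_n}(z_1)$ converge to $A^*(z_1)$ in probability;
2. $\ell(A_{\theta_n}(z_1))$ converges to $\ell(A^*(z_1))$ in $L^1$.

Moreover, $\mathcal E(\hat f+\hat b)\to\mathcal E^*$ in probability, and the split estimator is consistent.

**Lemma 3.** Suppose $\mathrm{df}_m=o(\sqrt m)$. For $m\le n\le m+3$ and $i=1,2$,
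$$A_{\theta_n}(z_i)-A_{\theta_n'}(z_i)=o_P(m^{-1/2}).$$

Small changes of the scores can still matter, because the limit $A^*$ may be constant on each class. The key lemma shows that changes of this size rarely alter the order of two scores. Let $Z_y$ be the set of pairs $(x,y)$ such that $x$ is not an atom of the input distribution.

**Lemma 4.** Suppose $\mathrm{df}_m=o(\sqrt m)$. For each label $y$ and each $\epsilon_m=o(m^{-1/2})$,
$$\Pr\big(z_1,z_2\in Z_y,\ |A_{\theta_m}(z_1)-A_{\theta_m}(z_2)|\le\epsilon_m\big)\to0.$$

The proof, in Appendix D, deletes about $\sqrt m$ points in several ways. The resulting samples have nearly the same law, but their solutions differ by prescribed shifts of order $m^{-1/2}$. Appendix E derives the main theorem of this section.

**Theorem 2.** If $\mathrm{df}_m=o(\sqrt m)$, then
$$\sup_{b\in\mathbb R}\big|\widehat{\mathcal E}_T(\hat f+b)-\mathcal E(\hat f+b)\big|\to0$$
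in probability. The one-sample estimator is consistent for every choice of the minimizer $\tilde b$.

### 4.3 Sharp conditions on the regularization

The following bounds are proved in Appendix F.

**Lemma 5.** For large $m$ and every $n\ge1$, with constants independent of $n$,
$$\mathrm{df}_m\le CB_m(n\log m+d_n\sqrt m).\tag{5}$$
For the truncated quadratic loss we also have
$$\mathrm{df}_m\le C(\lambda_m^2n\log m+\lambda_md_n\sqrt m)\quad\text{if }\lambda_md_n<1,\tag{6}$$
$$\mathrm{df}_m\le C(\lambda_m^2n\log m+d_n^2/\gamma_m)\quad\text{if }d_n^2<c\gamma_m\sqrt m.\tag{7}$$

**Corollary 1.** For every regular loss and every $\omega_m\to\infty$, there is an example with $\gamma_m=0$ and $\mathrm{df}_m=o(\omega_m\sqrt m)$ in which the split estimator is consistent and the one-sample estimator is not.

*Proof.* Fix $\eta$, and let $\lambda_m$ grow so slowly that $B_m=o(\min\{\omega_m,\sqrt m\})$. Apply Theorem 1, then (5) with $n=1$, then Lemma 2. ∎

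**Theorem 3.** Let $\ell$ be the truncated quadratic loss, let $\lambda_m=O(m^\alpha)$ with $\alpha<1/4$, and let $\delta_n$ be slow. The one-sample estimator is consistent for all universal kernels with $d_n=o(\delta_n)$ and all distributions with noisy labels if and only if
$$\liminf_{m\to\infty}\ \frac{\lambda_m^{-2}+\gamma_m\sqrt m}{\delta_m^2}>0.$$

*Proof.* Necessity is Theorem 1. For sufficiency, take $n=\lceil m^\beta\rceil$ with $0<\beta<1/2-2\alpha$. Then $\lambda_m^2n\log m=o(\sqrt m)$, and slowness gives $d_n=o(\delta_m)$. For each large $m$, either $\lambda_m^{-2}\ge c\delta_m^2$ or $\gamma_m\sqrt m\ge c\delta_m^2$. Use (6) in the first case and (7) in the second. Both give $\mathrm{df}_m=o(\sqrt m)$, so Theorem 2 applies. ∎

**Example 2.** With $\delta_n\equiv1$, the condition is $\liminf\gamma_m\sqrt m>0$. Thus the penalty $m^{-1/2}\|f\|^2$ repairs the one-sample algorithm for every universal kernel, and no penalty of smaller order does. With $\gamma_m=0$ and widths $o((\log n)^{-s})$, the exact condition is $\lambda_m=O((\log m)^s)$.

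**Example 3.** For a Gaussian kernel on a compact subset of $\mathbb R^D$, truncating the Taylor series gives $d_n\le C\exp(-cn^{1/D})$. Taking $n=\lceil(\log m)^{D+1}\rceil$ in (5) gives
$$\mathrm{df}_m=O\big(B_m(\log m)^{D+2}\big).$$
The schedules proposed in [7] are $\lambda_m=m^\alpha$ with $\alpha<1/4$ for the truncated quadratic loss, and $\lambda_m=(\log m)^\alpha$ with $\alpha<1$ for the exponential loss. All of them give $\mathrm{df}_m=o(\sqrt m)$. With noisy labels the split is therefore unnecessary here, whatever the input distribution.

## 5 Conclusion

The second sample in [7] cannot be removed at the generality of that theorem. Tuning one scalar on the training data can turn a consistent classifier into the worst one. The failure is excluded below $\sqrt m$ degrees of freedom and can occur at every larger order.

We have not settled the boundary case $\mathrm{df}_m\asymp\sqrt m$. The positive results need noisy labels almost everywhere, which is stronger than the corresponding assumption in [7]. For polynomially decaying widths, Lemma 5 gives sufficient conditions on $\lambda_m$ that we do not claim are sharp.

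## Appendix A. Proof of Lemma 1

Put $e_r=m^{-1}\sum_{r(i)=r}a_iy_i$ and $\bar a^2=m^{-1}\sum_ia_i^2$. By (2), $\sum_re_r=0$ and $\bar a\ge2$. Also
$$\|w\|^2=e^\top Ke+t\bar a^2/m>0.\tag{8}$$
Set $\hat\tau=t/(m\hat\gamma)$. Equations (2) and (8) give $\hat\tau\le C\tau$.

The fresh scores form the vector $u=\hat b\mathbf 1+Ke/\hat\gamma$. The score of $x_i$ is $u_{r(i)}+\hat\tau y_ia_i$. Hence $a_i=a_{r(i)y_i}$, where $a_{ry}$ is the unique solution of
$$a_{ry}=\ell'(\hat\rho-yu_r-\hat\tau a_{ry}).\tag{9}$$
Eliminating $\hat b$ gives
$$e=\hat\gamma Mu,\qquad M=K^{-1}-\frac{K^{-1}\mathbf 1\mathbf 1^\top K^{-1}}{\mathbf 1^\top K^{-1}\mathbf 1}.$$
The matrix $M$ is bounded. Since $v^\top Mv=\min_b(v-b\mathbf 1)^\top K^{-1}(v-b\mathbf 1)$, we have $M_{00}\ge c$.

**Boundedness.** For $r\ge1$, (2) gives $a_{ry}=O(1)$. By (9), $\hat\rho\pm u_r$ is then bounded above. As $\hat\rho\ge-\ell(0)/2$, both $\hat\rho$ and these $u_r$ are bounded.

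Suppose $u_0\to+\infty$ along a subsequence. By (9), $a_{0+}$ stays bounded and $a_{0-}\to\infty$, so $e_0<0$. But $e_0=\hat\gamma(M_{00}u_0+O(1))>0$, a contradiction. The case $u_0\to-\infty$ is symmetric. Thus $u$ and all $a_{ry}$ are bounded, and $e=O(\hat\gamma)$.

**Limits.** Since $\lambda_m\to\infty$, (2) and (8) now give
$$\hat\tau=(1+o(1))\min\big\{t/(2m\gamma_m),\ \lambda_m\sqrt{t/m}\,/\bar a\big\}\asymp\tau.\tag{10}$$
Every cell has $n_r\ge(1-o(1))\tau^{-2}$, so
$$\eta_ra_{r+}-(1-\eta_r)a_{r-}=me_r/n_r=O(t\tau)=o(\tau).\tag{11}$$
Any limit point $(\rho,u)$ therefore satisfies
$$\eta\ell'(\rho-u_r)=(1-\eta)\ell'(\rho+u_r)\ \text{ for all }r,\qquad\sum_{r\ge1}q_r\eta\ell'(\rho-u_r)=1.$$
These equations force $\rho\in I$. The first equation then has a unique solution in $u_r$, so all the $u_r$ agree. The second gives $a_{ry}\to a_y$. Hence $\bar a^2\to1/(\eta(1-\eta))$, and $\hat\tau/\tau\to1$ by (10).

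**Linearization.** Let $s_y\in I$ satisfy $\ell'(s_y)=a_y$. By (9) and the mean value theorem,
$$a_{ry}-a_{1y}=(\ell''(s_y)+o(1))\big(-y(u_r-u_1)+o(\tau)\big).$$
Subtract (11) for cell $1$ from (11) for cell $r$. This gives the asserted expansion, with
$$\chi=\frac{a_++a_-}{\eta\ell''(s_+)+(1-\eta)\ell''(s_-)}.\qquad∎$$

## Appendix B. Proof of Theorem 1

**The kernel.** Let $\mathcal X=\prod_{l\ge1}\{1,\dots,N_l\}$, with $t_0=1$ and $0<t_{l+1}\le t_l/2$. The values of $N_l$ and $t_l$ are chosen below. Put $k(x,x)=1$. If $x$ and $x'$ first differ in coordinate $l$, put $k(x,x')=1-t_l$. Then
$$k(x,x')=1-t_1+\sum_{l\ge1}(t_l-t_{l+1})[\![x_{1:l}=x'_{1:l}]\!].$$
This kernel is continuous. Its RKHS contains all cylinder indicators, so it is universal.

Put $v_l=-\log(1-t_l)$ and take orthonormal vectors $\phi_s$ indexed by finite words. The embedding
$$\iota(x)=\sum_{l\ge1}\sqrt{(v_l-v_{l+1})/2}\ \phi_{x_{1:l}}$$
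satisfies $k(x,x')=\exp(-\|\iota(x)-\iota(x')\|^2)$.

Let $M_l=N_1\cdots N_l$. Taking one kernel section from each cylinder of depth $l-1$ shows that $d_n^2\le2t_l$ for $n\ge M_{l-1}$. Thus $d_n=o(\delta_n)$ provided that
$$t_l\le\delta_{M_l}^2/l\quad\text{for all }l.\tag{12}$$

**The spike height.** Put $\epsilon_m=\max\{\lambda_m^{-2},\gamma_m\sqrt m\}$. By (4), we may restrict $m$ to a subsequence on which $\epsilon_m/\delta_m^2\to0$. Set
$$\omega_m=\min\{\delta_m/\sqrt{\epsilon_m},\ \log m\},\qquad t(m)=\omega_m\epsilon_m.$$
Then $t(m)=o(\delta_m^2)$ and $c\sqrt{\omega_m}\le\sqrt m\,\tau\le\omega_m$. Hence $t(m)$ meets the requirements of Lemma 1.

**Stage $j$.** Suppose that $N_l$ and $t_l$ for $l\le2j-2$, and the law of these coordinates, have been fixed. Let $q_1,\dots,q_N$ be the positive masses of the cylinders of that depth. Put $N_{2j-1}=2$ and choose $t_{2j-1}\le t_{2j-2}/2$ satisfying (12).

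For a large $m$, extend the construction as follows.

- Coordinate $2j-1$ equals $2$ on a part of the first cylinder with mass $p=1/(m\tau^2)$. This part is the light cell. Elsewhere the coordinate equals $1$, giving $N$ heavy cells.
- Coordinate $2j$ is independent of the earlier ones and uniform on $N_{2j}=m^3$ values.
- The spike height is $t_{2j}=t(m)$.

For large $m$ we have $t_{2j}\le t_{2j-1}/2$ and $M_{2j}\le m^4$. Since $\delta_{m^4}\ge c\delta_m$, (12) holds at $l=2j$ as well. Labels are drawn independently of the inputs, with $P(y=+1)=\eta$.

With probability at least $1-1/m$, the training points have distinct coordinates $2j$. Their Gram matrix then has the form required by Lemma 1. The eigenvalues of $K$ lie in $[t_{2j-1}/2,\,N+1]$.

The limits in conditions 2 and 3 of Lemma 1 hold in probability, and $(\eta_0-\eta)/\tau$ converges in law to $N(0,\eta(1-\eta))$. Let $E$ be the event that the coordinates are distinct, that these limits hold within tolerances tending slowly to zero, and that (3) holds. Then $\Pr(E)\to2\pi_0$, where $\pi_0>0$ depends only on $\ell$ and $\eta$.

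Lemma 1 applies to every sequence of samples in $E$, so the table in Section 3 holds uniformly on $E$. For large $m$, every minimizer $\tilde b$ therefore has zero training error and test error at least $\eta(1-p-m^{-2})$.

Choose $m_j>m_{j-1}$ so large that these conclusions hold, the error bound is at least $\eta-1/j$, and $\Pr(E)\ge\pi_0$. Call this event $E_j$. Later stages change neither its probability nor the kernel values used above.

The compatible laws of the coordinates define $P$. The event that infinitely many $E_j$ occur has probability at least $\pi_0$. It is invariant under finite permutations of the data, so the Hewitt–Savage law gives it probability one. ∎

## Appendix C. Proofs of Lemmas 2 and 3

We first record three inequalities. For a compact interval $I_0\subset I$, Assumption 3 gives
$$\mathrm{Br}(s',s)\ge c(I_0)\min\{(s'-s)^2,1\}\quad\text{if }s\in I_0\text{ or }s'\in I_0.\tag{13}$$

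Next, $G(s',(1\pm e)\ell'(s))\ge0$ implies
$$\pm e\,\ell'(s)(s'-s)\le\mathrm{Br}(s',s)+G(s,(1\pm e)\ell'(s)).$$
Hence, for $0<e\le1/2$,
$$|\ell(s')-\ell(s)|\le2\,\mathrm{Br}(s',s)/e+C(1+\ell(s))e.\tag{14}$$

Finally, let $\theta=\theta(S)$ and $\theta'=\theta(S\setminus z_i)$. Then
$$0\le\sum_{z\in S}\mathrm{Br}(A_{\theta'}(z),A_\theta(z))\le\sum_{z\in S}\big(L_{\theta'}(z)-L_\theta(z)\big)\le g_i(S).\tag{15}$$
The middle inequality follows from first-order optimality of $\theta$, and the last from optimality of $\theta'$.

### C.1 Proof of Lemma 2

Let $\mathcal R(u,\rho)=-2\rho+\mathbb E\,\ell(\rho-yu(x))$, and let $\mathcal R^*$ be its infimum over measurable $u$ and real $\rho$. We write $\mathcal R(\theta)=\mathcal R(f+b,\rho)$. One of $\rho\pm u(x)$ is at least $\rho$, and $\mathcal E^*>0$. Therefore
$$\mathcal R(u,\rho)\ge-2\rho+\mathcal E^*\ell(\rho)\ge|\rho|-C.\tag{16}$$

**The population solution.** The finite convex function $\rho\mapsto\inf_u\mathcal R(u,\rho)$ has a minimizer $\rho^*$. It is bounded above by $-2\rho+\ell(\rho)$, with equality where $\ell'(\rho)=0$. This upper bound has slope $-2$ at such points, so $\rho^*\in I$.

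The pointwise minimizer $u^*$ is the unique solution of
$$\eta\ell'(\rho^*-u^*)=(1-\eta)\ell'(\rho^*+u^*).$$
Both sides are positive. Thus $A^*=\rho^*-yu^*$ takes values in $I$, and $u^*$ has the sign of $2\eta-1$. Also $P\ell(A^*)\le\ell(\rho^*)$.

**Convergence at a test point.** By [7, Lemma 3], the infimum of $\mathcal R$ over $\mathcal H\times\mathbb R$ is $\mathcal R^*$. Hence $\min_{\Theta_m}PL_\theta\to\mathcal R^*$. For $m-1\le n\le m+3$, exchangeability gives
$$\mathcal R^*\le\mathbb E\,\mathcal R(\theta_n)\le\mathbb EL_{\theta_{n+1}}(z_{n+1})+\frac{\mathrm{df}_m}{n+1}\le\min_{\Theta_m}PL_\theta+o(1).$$
So $\mathcal R(\theta_n)\to\mathcal R^*$ in $L^1$. The midpoint of $\theta_n$ and the population solution has risk at least $\mathcal R^*$, which gives
$$P\Big[\ell(A_{\theta_n})+\ell(A^*)-2\ell\Big(\frac{A_{\theta_n}+A^*}2\Big)\Big]\le\mathcal R(\theta_n)-\mathcal R^*.$$
Strict convexity near $A^*(z)$ now gives $A_{\theta_n}(z)\to A^*(z)$ in probability for an independent $z$.

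By Assumption 2, the same holds with the label reversed. Thus $\rho_n\to\rho^*$ and $f_n(x)+b_n\to u^*(x)$. This proves $\mathcal E(\hat f+\hat b)\to\mathcal E^*$. The Glivenko–Cantelli theorem, applied conditionally on $T$, gives consistency of the split estimator.

**Convergence at a training point.** The point $z_1$ is independent of $\theta'_n$, so $A_{\theta'_n}(z_1)\to A^*(z_1)$. Since $\mathbb Eg_1\to0$, (13) and (15) transfer this convergence to $A_{\theta_n}(z_1)$.

By (16), $\rho_n$ is uniformly integrable. Therefore
$$\mathbb E\,\ell(A_{\theta_n}(z_1))\le\min_{\Theta_m}PL_\theta+2\mathbb E\rho_n\to P\ell(A^*).$$
Scheffé's lemma gives the convergence in $L^1$. ∎

### C.2 Proof of Lemma 3

We have $\mathbb Eg_1=o(m^{-1/2})$. By (15) and symmetry, the Bregman term at $z_2$ has mean $o(m^{-3/2})$. Lemma 2 and (13) prove the case $i=2$.

Let $\Omega$ be the change of $\gamma_m\|f\|^2-2\rho$ from $\theta_n$ to $\theta'_n$. Apply (14) with $e=m^{-3/4}$, and use (15) and Lemma 2. This gives
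$$\frac1n\sum_{l=1}^n\big|\ell(A_{\theta'_n}(z_l))-\ell(A_{\theta_n}(z_l))\big|=O_P(m^{-3/4}).$$
By (15), the average change of $L$ lies in $[0,g_1/n]$. Hence $\Omega=O_P(m^{-3/4})$, and
$$\ell(A_{\theta'_n}(z_1))-\ell(A_{\theta_n}(z_1))=g_1-\Omega=o_P(m^{-1/2}).$$
Both arguments converge to $A^*(z_1)$, where $\ell'>0$. This proves the case $i=1$. ∎

## Appendix D. Proof of Lemma 4

Write $\hat A_i=A_{\theta_m}(z_i)$, and let $\pi_m$ be the probability in the lemma. Fix $\epsilon\in(0,1)$ and an integer $J\ge1$.

**Step 1: thinned samples.** Choose $h\in\mathcal H$ such that
$$\Pr\big(z_1,z_2\in Z_y,\ |h(x_1)-h(x_2)|<1\big)\le\epsilon.$$
To obtain $h$, divide the non-atomic part of $\mathcal X$ into finitely many sets of small mass and assign distinct multiples of $3$ to them. Approximate this step function in probability, using Lusin's theorem and universality.

Choose a compact interval $I_0\subset I$ whose interior contains $A^*$ with probability at least $1-\epsilon$. Let $I_1$ be a compact interval with $I_0\subset I_1\subset I$, to be fixed in Step 3. Define
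$$\kappa=[\![A^*\in I_1]\!]\frac{\ell''(A^*)}{\ell'(A^*)},\qquad\bar h=\frac{P[\kappa\,yh]}{P\kappa},\qquad H(z)=\bar h-yh(x).$$
Then $P[\kappa H]=0$ and $|H|\le2\|h\|$. Put
$$M=1+J\|\kappa H\|_\infty,\qquad\sigma=\frac{\epsilon}{2M\sqrt m},\qquad p_j=\sigma(M+j\kappa H)\quad(0\le j\le J).$$

Form $S_j$ from $T$ by deleting each $z_i$ independently with probability $p_j(z_i)\in[0,2\sigma M]$. The size of $S_j$ has the same law for every $j$. Given its size, $S_j$ is i.i.d. with density $1-j\sigma\kappa H/(1-\sigma M)$ with respect to $P$. The $\chi^2$ divergence of this law from $P$ is at most $4\sigma^2M^2$. Pinsker's inequality gives
$$\mathrm{TV}(\mathrm{law}(S_j),\mathrm{law}(S_0))\le\epsilon.\tag{17}$$

**Step 2: thinning acts like reweighting.** Fix $j$. Write $p_i=p_j(z_i)$, and let $\xi_i$ indicate that $z_i$ is kept. Conditioning on everything except $\xi_i$ shows that
$$\mathbb E\big[(1-p_i-\xi_i)L_{\theta(S_j)}(z_i)\big]=\mathbb E\big[p_i\xi_i\,g_i(S_j)\big].$$
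Also, $\mathbb E[\min_{\Theta_m}\sum_i\xi_iL_\theta(z_i)\mid T]\le\min_{\Theta_m}\sum_i(1-p_i)L_\theta(z_i)$. Since $g_i\ge0$, we obtain
$$\mathbb E\Big[\sum_i(1-p_i)L_{\theta(S_j)}(z_i)-\min_{\Theta_m}\sum_i(1-p_i)L_\theta(z_i)\Big]\le2\sigma M\,\mathrm{df}_m+o(1)=o(1).$$
The term $o(1)$ covers the event $|S_j|<m/2$. That event has exponentially small probability, while $g_i\le CB_m=O(m)$.

Let $\nu_i$ be proportional to $1-p_i$, with $\sum_i\nu_i=m$. Put $W(\theta)=\sum_i\nu_iL_\theta(z_i)$. Since $P[\kappa H]=0$, we have, uniformly in $i$,
$$\nu_i=1-j\sigma\kappa(z_i)H(z_i)+O_P(1/m),\qquad W(\theta(S_j))=\min_{\Theta_m}W+o_P(1).\tag{18}$$

**Step 3: reweighting shifts the scores.** Work on the event that $\theta_m=\hat\theta$ and $|\hat b|,|\hat\rho|\le C_0\lambda_m/2$. By (2),
$$W(\theta)=\sum_i\nu_iG\big(A_\theta(z_i),a_i/\nu_i\big)+\Lambda(f)+\text{const},\qquad\Lambda(f)=m\big(\gamma_m\|f\|^2-\langle f,w\rangle\big).\tag{19}$$
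The function $\hat f$ minimizes $\Lambda$ on the ball of radius $\lambda_m$.

Consider the candidate
$$\check\theta=(1+\beta)\big(\hat\theta+j\sigma(h,0,\bar h)\big).$$
If $\|\hat f\|\ge\lambda_m/2$, choose $\beta>-1$ so that $\|\check f\|=\|\hat f\|$. Otherwise take $\beta=0$. For large $m$ we have $\check\theta\in\Theta_m$, $|\beta|\le4J\sigma\|h\|/\lambda_m$ and $\|\check f-\hat f\|\le2J\sigma\|h\|$. In both cases (2) gives
$$\Lambda(\check f)-\Lambda(\hat f)=\tfrac12m\hat\gamma\|\check f-\hat f\|^2=o(1).$$
Here we used that $m\sigma^2$ is constant and $\hat\gamma\le2\gamma_m+2/\lambda_m$. Moreover, $|A_{\check\theta}(z_i)-\hat A_i|\le C_1\sigma$ for all $i$, where $C_1$ does not depend on $I_1$.

By Lemma 2, there is a sequence $\epsilon_m'\to0$ with $\Pr(|\hat A_1-A^*(z_1)|>\epsilon'_m)\to0$. Call $i$ *good* if $A^*(z_i)\in I_1$ and $|\hat A_i-A^*(z_i)|\le\epsilon'_m$. We bound the sum in (19) at $\check\theta$ in three parts.

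- For good $i$, put $A_i^\sharp=(\ell')^{-1}(a_i/\nu_i)$. By (18) and the definition of $\kappa$,
$$A_i^\sharp=\hat A_i+j\sigma H(z_i)+o_P(\sigma)$$
uniformly. The same expansion holds for $A_{\check\theta}(z_i)$, because $\beta=o(\sigma)$ and $\hat A_i$ is bounded. Each gap is $\mathrm{Br}(A_{\check\theta}(z_i),A_i^\sharp)=o_P(\sigma^2)$. These terms sum to $o_P(1)$.
- Every other term with $A^*(z_i)\in I_1$ is $O_P(\sigma^2)(1+\ell(\hat A_i))$, uniformly, by Assumption 3. These terms sum to $o_P(1)$ by the uniform integrability in Lemma 2.
- If $A^*(z_i)\notin I_1$, then $\nu_i=1+O_P(1/m)$. By Assumption 3 and Lemma 2, these terms sum to at most $\zeta m\sigma^2+o_P(1)$, where
$$\zeta=CC_1^2\,P\big[(1+\ell(A^*))[\![A^*\notin I_1]\!]\big]$$
and $C$ depends only on $\ell$.

Fix $I_1$ so large that $200\zeta\le\epsilon\,c(I_0)$. Combining these bounds with (18) and (19) gives
$$\sum_{i\text{ good}}\nu_i\,\mathrm{Br}\big(A_{\theta(S_j)}(z_i),A_i^\sharp\big)\le\zeta m\sigma^2+o_P(1).$$
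All but $(\epsilon+o_P(1))m$ indices are good and have $A_i^\sharp\in I_0$. By (13) and $\nu_i\ge1/2$, at most $(\epsilon+o_P(1))m$ of these have $|A_{\theta(S_j)}(z_i)-A^\sharp_i|>\sigma/10$. Therefore all but $(2\epsilon+o_P(1))m$ indices satisfy
$$\big|A_{\theta(S_j)}(z_i)-\hat A_i-j\sigma H(z_i)\big|\le\sigma/5.\tag{20}$$

**Step 4: counting pairs.** For a sample $S$ of size at most $m$, let $U_j(S)$ be $m^{-2}$ times the number of ordered pairs $z,z'$ of its points in $Z_y$ such that $|H(z)-H(z')|\ge1$ and
$$\big|A_{\theta(S)}(z)-A_{\theta(S)}(z')-j\sigma(H(z)-H(z'))\big|<\sigma/2.$$
No pair is counted for two values of $j$, so $\sum_jU_j(S)\le1$.

For large $m$ we have $\epsilon_m<\sigma/10$. A pair of $T$ satisfying the event of the lemma is then counted in $U_j(S_j)$, unless its $h$-values differ by less than $1$, one of its points violates (20), or one is deleted. With (17), this gives
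$$\pi_m-5\epsilon-o(1)\le\mathbb EU_j(S_j)\le\mathbb EU_j(S_0)+\epsilon.$$
Averaging over $j=1,\dots,J$ yields $\limsup\pi_m\le1/J+6\epsilon$. Both $J$ and $\epsilon$ were arbitrary. ∎

## Appendix E. Proof of Theorem 2

We may replace $\hat\theta$ by $\theta_m$. Write $A=A_{\theta_m}$, fix a label $y$, and define
$$F_m(s)=\frac1m\sum_{i=1}^m[\![z_i\in Z_y,\ A(z_i)\le s]\!],\qquad F(s)=P\{z\in Z_y:A(z)\le s\}.$$
Up to $O(1/m)$, the expectation of $\int(F_m-F)^2\,d(F_m+F)$ is a signed sum of the eight probabilities
$$\Pr\big(v_1,v_2,v_3\in Z_y,\ A(v_1)\le A(v_3),\ A(v_2)\le A(v_3)\big).\tag{21}$$
Here each $v_r$ is either the training point $z_r$ or the test point $z_{m+r}$. The signs sum to zero.

At each of these six points, $A_{\theta_{m+3}}-A=o_P(m^{-1/2})$. To see this, add the three test points one at a time and apply Lemma 3. If the point of evaluation is a test point, add it first.

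It follows that Lemma 4 also holds for $\theta_{m+3}$. By exchangeability, it then holds for every pair among $z_1,\dots,z_{m+3}$. So replacing $A$ by $A_{\theta_{m+3}}$ changes (21) by $o(1)$. After the replacement, the eight probabilities are equal. Hence
$$\mathbb E\int(F_m-F)^2\,d(F_m+F)\to0.$$

Suppose $F_m(s)-F(s)>\epsilon$ for some $s$. The set $\{s'\le s:F_m(s')>F_m(s)-\epsilon/2\}$ has $F_m$-mass at least $\epsilon/2$, and $F_m-F>\epsilon/2$ on it. The integral is then at least $\epsilon^3/8$. The same argument applies with $F_m$ and $F$ exchanged. Thus $\sup_s|F_m(s)-F(s)|\to0$ in probability.

On the countable set of atoms, the empirical measure converges in total variation. For each label, the error set of $\hat f+b$ is the preimage of a half-line under $A$. This proves the uniform convergence in $b$. It follows that $\mathcal E(\hat f+\tilde b)\le\mathcal E(\hat f+\hat b)+o_P(1)$, and Lemma 2 completes the proof. ∎

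## Appendix F. Proof of Lemma 5

We use two standard results. For a class $\mathcal F$ and a sample of size $N$, let $\mathrm{Rad}=\mathbb E\sup_{g\in\mathcal F}N^{-1}\sum_i\varepsilon_ig(z_i)$, where the $\varepsilon_i$ are independent random signs. Let $Q_N$ be the empirical measure.

- **Concentration** [1, Theorem 2.1]. If $|g|\le B$ and $\mathrm{Var}\,g\le V$ on $\mathcal F$, then with probability at least $1-\exp(-x)$,
$$\sup_{\mathcal F}(Q-Q_N)g\le4\,\mathrm{Rad}+\sqrt{2Vx/N}+3Bx/N.$$
- **Contraction** [9]. If $|\varphi_i(\theta)-\varphi_i(\theta')|\le|\psi_i(\theta)-\psi_i(\theta')|$ for all $i,\theta,\theta'$, then $\mathbb E\sup_\theta\sum_i\varepsilon_i\varphi_i(\theta)\le\mathbb E\sup_\theta\sum_i\varepsilon_i\psi_i(\theta)$.

Drop the subscript $m$ from $B,\lambda,\gamma$. Fix $Q$ as in Definition 1 and $N\in[m/2-1,2m]$. Let $\theta^\circ$ minimize $QL_\theta$ on $\Theta_m$, and put $\Delta_\theta=L_\theta-L_{\theta^\circ}$. Optimality gives
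$$Q\Delta_\theta\ge Q\,\mathrm{Br}(A_\theta,A_{\theta^\circ})+\gamma\|f-f^\circ\|^2.$$
The Bregman term is pointwise at most $2B$. Taking $e=\sqrt{\mathrm{Br}/(8B)}$ in (14) gives
$$Q\big(\ell(A_\theta)-\ell(A_{\theta^\circ})\big)^2\le CB\,Q\Delta_\theta.$$
The other terms of $\Delta_\theta$ do not depend on $z$, so they cancel in $Q-Q_N$.

**Localization.** Take $d>d_n$ and a subspace of dimension at most $n$ within distance $d$ of every $k(\cdot,x)$. Let $\Pi$ be the projection onto it. Divide $\Theta_m$ into at most $(Cm)^{n+2}$ cells, on each of which $(\Pi f,b,\rho)$ varies by at most $\lambda/m$.

Since $Q\Delta_\theta\le CB$, the levels $v=2^lB/m$ with $0\le l\le C\log m$ cover its range. For each cell and level, let $\mathcal F$ be the part of the cell where $Q\Delta_\theta\le v$. Put $r=\min\{\lambda,\sqrt{v/\gamma}\}$. For $\theta,\theta_1\in\mathcal F$ we have $\|f-f_1\|\le2r$ and
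$$A_\theta(z)-A_{\theta_1}(z)=-y\big\langle f-f_1,(1-\Pi)k(\cdot,x)\big\rangle+O(\lambda/m).$$
Let $M(z)=\sup_{\theta\in\mathcal F}\ell'(A_\theta(z))$. Contraction and the Cauchy–Schwarz inequality bound the Rademacher average of $\{\ell(A_\theta)-\ell(A_{\theta^\circ}):\theta\in\mathcal F\}$ by $C(rd\sqrt{QM^2/m}+B/m)$.

Apply concentration with $x=Cn\log m$ and take a union bound. With probability at least $1-1/m$, every $\mathcal F$ and every $\theta\in\mathcal F$ satisfy
$$(Q-Q_N)\Delta_\theta\le Crd\sqrt{QM^2/m}+v/8+CBn\log m/m.\tag{22}$$

**The first term of (22).** It is always at most $CBd/\sqrt m$.

For the truncated quadratic loss, $\ell'$ is Lipschitz and $(\ell')^2=4\ell$. On $\mathcal F$ we have
$$Q\ell(A_\theta)-2\rho\le\ell(0)+v,\qquad Q\ell(A_\theta)\ge\mathcal E^*\ell(\rho)/2\ge4\rho-C.$$
Thus $Q\ell(A_\theta)\le C(1+v)$, and the first term is at most $Crd(1+\sqrt v+rd)/\sqrt m$.

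- If $\lambda d\le1$, use $r\le\lambda$ to bound it by $v/8+C\lambda d/\sqrt m+C/m$.
- If $d^2\le c\gamma\sqrt m$ with $c$ small enough, use $r\le\sqrt{v/\gamma}$ to bound it by $v/8+Cd^2/(\gamma m)$.

**Conclusion.** For each $\theta$, take the smallest level $v\ge Q\Delta_\theta$. Then $v\le2Q\Delta_\theta+B/m$, and (22) becomes
$$\tfrac12Q\Delta_\theta-Q_N\Delta_\theta\le E/m,$$
where $E$ is the right side of (5), (6) or (7), with $d$ in place of $d_n$.

At the empirical minimizer, $Q\Delta_\theta\ge0\ge Q_N\Delta_\theta$. Both $Q\Delta_\theta$ and $-Q_N\Delta_\theta$ are therefore at most $2E/m$. On the exceptional event they are at most $2B$. Hence their expectations are $O(E/m)$.

For $S\sim Q^N$ with $m/2\le N\le 2m$, exchangeability gives
$$\mathbb E\sum_ig_i(S)=N\big(\mathbb E\,Q\Delta_{\theta_{N-1}}-\mathbb E\,Q_N\Delta_{\theta_N}\big)\le CE.$$
Letting $d\downarrow d_n$ proves the lemma. ∎
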